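# Optimal Target Assignment and Path Finding with the Largest Team Out of the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the TAPF (combined target-assignment and path-finding) problem, teams of exchangeable agents must reach their targets without collisions and with minimal makespan. Ma and Koenig proved that their CBM algorithm is correct, complete and optimal for this problem. We present a deterministic algorithm, SBF (Separation-Based Flow), that has these three properties together with a worst-case guarantee. Consider a solvable instance with $n$ vertices, optimal makespan $T$ and $m$ agents, $k\ge1$ of which are outside a largest team. SBF solves it in polynomial space and time $(cm/k)^{kT}n^{O(1)}$, where $c$ is an absolute constant. This replaces $m$ by $k\log(2m/k)$ in the exponent of the known bound $2^{O(mT)}n^{O(1)}$. A randomized variant decides whether makespan $T$ is achievable in time $2^{O(kT)}n^{k\lfloor T/2\rfloor+O(1)}$. We also prove that CBM can need exponential time for $k=1$ and $T=4$, and that no algorithm runs in time $f(k,T)\,n^{O(1)}$ for a computable $f$ unless FPT = W[1].

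## 1. Introduction

Fleets of robots often consist of many identical units and a few special ones. In a warehouse, for example, any idle drive unit can fill any parking spot, while a loaded one has to reach a particular station. The **TAPF (combined target-assignment and path-finding) problem** of Ma and Koenig [18] models such fleets. Its agents form teams, each team has its own targets, and the time until all targets are occupied for good (the makespan) is to be minimized.

The main theorem of [18] says that the **CBM (Conflict-Based Min-Cost-Flow) algorithm** is correct, complete and optimal. CBM plans each team with a polynomial-time flow algorithm and benefits from large teams in experiments. Its analysis, however, shows only that its search tree is finite. We ask how much a large team helps in the worst case.

Throughout, $n$ is the number of vertices, $m$ the number of agents and $T$ the makespan. We fix a largest team and call it the **main team**. The remaining $k$ agents are the **outsiders**.

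### 1.1 Related Work

The best worst-case bounds known to us for general graphs are the following.

- The **anonymous MAPF (multi-agent path-finding) problem** is the case $k=0$. Maximum flow solves it in polynomial time [23]. Two teams already make the problem NP-hard [19], even on subdivided stars [12].

- The **non-anonymous MAPF problem** has one agent per team. Searching its configuration space takes time $n^{O(m)}$. Gordon et al. [14] bound the tree of conflict-based search with positive constraints by $O((mnT)^{mT})$ nodes and give the sharper estimate $O((en)^{mT})$. Fioravantes et al. [9] obtain time $2^{O(mT)}n^{O(1)}$ from an algorithm for short disjoint paths [13]. Their bound extends to teams if each agent gets a private sink that is joined to the targets of its team. All of these exponents count every agent.

- The **TAPF problem** can also be solved by enumerating the paths of the outsiders and computing one flow for each choice. This takes time $(\Delta+1)^{kT}n^{O(1)}$ for maximum degree $\Delta$, and thus $n^{kT+O(1)}$ in general.

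Later TAPF solvers handle other objectives and more general target sets [15, 21, 22]. A few labeled agents among many anonymous ones appear as a tool in [10], for graphs that are close to a clique. Jin et al. [16] combine conflict-based search for labeled agents with a flow for agents that have no targets. We know of no earlier bound for general graphs whose exponent is free of the size of the main team and whose base is free of the graph.

### 1.2 Contribution

We present the **SBF (Separation-Based Flow) algorithm** and prove that it is correct, complete and optimal (Theorem 1). It needs polynomial space. On solvable instances with $k\ge1$ and optimal makespan $T$, it runs in time

$$(cm/k)^{kT}\,n^{O(1)}=2^{O(kT\log(2m/k))}\,n^{O(1)}.$$

The exponent is always $O(mT)$, and it is $o(mT)$ whenever $k=o(m)$. For constant $k$, its dependence on $m$ drops from linear to logarithmic. For example, SBF runs in polynomial time if $k=1$, $m=\log n$ and $T=\log n/\log\log n$. On graphs of large degree, all bounds above are superpolynomial for these values.

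For main teams that fill much of the graph, we give a randomized test for makespan $T$ that halves the exponent of $n^{kT}$ at the price of a factor $2^{O(kT)}$ (Theorem 2). We then show that CBM meets neither bound (Theorem 3). Under complexity assumptions, $m$ cannot be removed from the base, and the exponential dependence on $kT$ cannot be reduced to $(kT)^{1-\varepsilon}$ (Corollary 5).

These results are theoretical, and the constant $c$ is large. On graphs of bounded degree, such as 4-neighbor grids, enumeration already takes time $2^{O(kT)}n^{O(1)}$, and we do not improve on it. Corollary 5 shows that little room is left there.

SBF builds on color coding [1], random separation [4] and divide-and-color [5]. The randomized test builds on symbolic determinants [17] and inclusion–exclusion over labeled cycle covers [2].

## 2. TAPF

This section fixes the model, which is that of [18], and provides the colorings that our algorithms enumerate.

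### 2.1 Definition and Properties

An instance consists of a connected undirected graph $G=(V,E)$ and agents that are partitioned into teams. Each agent has a *start vertex*, and each team has as many *targets* as agents. The start vertices are pairwise distinct, and so are the targets.

A *path* with horizon $T$ is a sequence $l(0),\ldots,l(T)$ of vertices that begins at the start vertex of its agent. In *step* $t\in\{1,\ldots,T\}$, the agent either waits or makes the *move* $(l(t-1),l(t),t)$ along an edge. The *reverse* of move $(u,v,t)$ is $(v,u,t)$.

Two agents have a *vertex collision* if they are at the same vertex at the same time. They have an *edge collision* if one makes the reverse of a move of the other. A *$T$-plan* consists of collision-free paths with horizon $T$ for all agents, each ending at a target of the agent's team. The *optimal makespan* is the smallest $T$ for which a $T$-plan exists.

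Every solvable non-anonymous instance has optimal makespan $O(n^3)$ [24]. As noted in [18], the same bound follows for TAPF by fixing the assignment. We write $T_{\max}=O(n^3)$ for this bound. Since the case $k=0$ is polynomial [23], we assume $k\ge1$.

The following observation is standard for anonymous agents.

**Property 1.** *Paths for one team that have no vertex collisions can be made collision-free in polynomial time, without adding moves and without changing the set of vertices occupied at any time.*

*Reason.* If two agents swap in some step, let both wait instead and exchange the remainders of their paths. This deletes two moves and keeps the occupied vertices. Repeat until no swap is left.

### 2.2 Isolating Colorings

Let $A\subseteq B\subseteq U$. A coloring $\chi:U\to\{0,\ldots,a\}$ *isolates $A$ in $B$* if the elements of $A$ get distinct nonzero colors and the elements of $B\setminus A$ get color 0.

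Families of such colorings are essentially the minimal separating families of Gabizon et al. [11] and are closely related to cover-free families [3]. We prove the version that we need, with exponent exactly $a$ and polynomial space. The use of Chebyshev's inequality follows two-point sampling [6].

**Property 2.** *For every nonempty finite set $U$ and all integers $1\le a\le b$, there is a list $\mathcal F(U,a,b)$ of at most $(768\,b/a)^a(2b|U|)^{O(1)}$ colorings such that, whenever $A\subseteq B\subseteq U$, $|A|\le a$ and $|B|\le b$, some member isolates $A$ in $B$. The list can be generated deterministically, with space and time per member polynomial in $b$ and $|U|$.*

*Reason.* Let $R$ be the power of two with $4b\le R<8b$. Take the smallest field of characteristic two with at least $\max(R,2a|U|)$ elements, and identify the pairs $(j,u)\in\{1,\ldots,2a\}\times U$ with distinct field elements. Each polynomial of degree at most three defines a function $h$, where $h(j,u)$ consists of the first $\log_2R$ bits of the value of the polynomial at $(j,u)$. There are $(2b|U|)^{O(1)}$ such polynomials. For a random one, the values of $h$ at any four distinct pairs are independent and uniform.

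A *bucket* is a pair $(j,z)$, where $1\le j\le 2a$ and $z$ is one of the $R$ possible values. It *contains* the elements $u$ with $h(j,u)=z$. A set $Z$ of buckets is *light* if $|Z|\le a$ and $\prod_{(j,z)\in Z}j\le4^a$. For each $h$ and each light $Z$, the list has one coloring. It numbers the buckets of $Z$ from 1 and gives each $u$ the number of the first bucket that contains it, or 0 if there is none. Subsets of light sets are light, so backtracking generates the list within the stated resources.

*Size.* Give bucket $(j,z)$ the weight $a/(Rj^2)$, and give a set of buckets the product of the weights of its members. All sets together weigh

$$\prod_{j=1}^{2a}\Bigl(1+\frac a{Rj^2}\Bigr)^R\le e^{a\pi^2/6}\le6^a.$$

Each light set weighs at least $(a/(16R))^a$. Hence there are at most $(96R/a)^a\le(768\,b/a)^a$ light sets.

*Isolation.* Fix $A$ and $B$, and choose $h$ at random. For $x\in A$, let $J(x)$ be the smallest $j$ such that $h(j,y)\ne h(j,x)$ for all $y\in B\setminus\{x\}$. Set $J(x)=2a+1$ if there is no such $j$.

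For $j\le2a$, let $Y$ count the pairs $(i,y)$ with $i\le j$, $y\in B\setminus\{x\}$ and $h(i,y)=h(i,x)$. It is a sum of at most $jb$ pairwise independent indicators with mean $1/R$, so its mean and variance are at most $j/4$. If $J(x)>j$, then $Y\ge j$. Chebyshev's inequality gives

$$\Pr[J(x)>j]\le\frac{j/4}{(3j/4)^2}=\frac4{9j},$$

and this bound is trivial for $j>2a$. Thus, the probability that some $x\in A$ has $J(x)>2a$ is at most $2/9$. Moreover,

$$\mathbb E\lceil\log_2J(x)\rceil=\sum_{i\ge0}\Pr[J(x)>2^i]\le\frac89 .$$

By Markov's inequality, $\prod_{x\in A}J(x)>4^a$ has probability at most $4/9$. Some $h$ therefore avoids both events.

For this $h$, the buckets $(J(x),h(J(x),x))$ with $x\in A$ form a light set. The bucket of $x$ contains $x$ and no other element of $B$. The corresponding coloring thus isolates $A$ in $B$.

## 3. Separation-Based Flow

SBF divides space and time among the agents before it plans any path. At each time, only $k$ of the $m$ occupied vertices belong to outsiders. Suppose that each vertex is given to the outsiders with probability $k/m$, independently at each time. This division agrees with a fixed $T$-plan with probability at least $(k/(em))^{kT}$, however large the graph is. The high level of SBF enumerates divisions deterministically. The low level then plans the main team with a flow and the outsiders with a recursion on colors.

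Dividing the edges in the same way would double the exponent of $m/k$. SBF avoids this by restricting a move of the main team only if an outsider is allowed to enter the vertex that the move vacates.

### 3.1 High-Level Search of SBF

For horizon $T$, the *vertex cells* are $X_T=V\times\{1,\ldots,T\}$ and the *edge cells* are $Y_T=E\times\{1,\ldots,T\}$. A path $l$ *uses* the vertex cells $(l(t),t)$ and, for each of its moves $(u,v,t)$, the edge cell $(\{u,v\},t)$. Paths of different agents are collision-free if and only if they share no cell.

Algorithm 1 tries the horizons in increasing order [Line 2]. For each one, it enumerates a coloring $\chi$ of the vertex cells and a coloring $\psi$ of the edge cells [Line 3]. We regard the nonzero colors of $\chi$ as different from those of $\psi$. Together, they form a *palette* $P$ of $2kT$ colors.

**Algorithm 1: High-Level Search of SBF**

1. **if** every agent starts at a target of its team **then return** the 0-plan
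2. **for** $T=1,\ldots,T_{\max}$ **do**
3. &emsp; **for each** $\chi\in\mathcal F(X_T,kT,2mT)$ and $\psi\in\mathcal F(Y_T,kT,2kT)$ **do**
4. &emsp;&emsp; **if** Mainteam() and Outsiders(all outsiders, $P$) both return paths **then**
5. &emsp;&emsp;&emsp; **return** these paths
6. **return** "unsolvable"

### 3.2 Low-Level Search of SBF

Both procedures on Line 4 have access to $T$, $\chi$ and $\psi$.

**Mainteam()** looks for paths of the main team that obey two rules:

- **(M1)** Every vertex cell used has color 0.
- **(M2)** A move $(v,u,t)$ is made only if $\chi(v,t)=0$ or $\psi(\{u,v\},t)=0$.

Rule (M2) inspects the vertex $v$ that is being left, at the time just after it is left.

The procedure builds a time-expanded network. Its nodes have unit capacity and are the pairs $(v,0)$ and the vertex cells of color 0. Its arcs are the waits and the moves allowed by (M2) between these nodes. The procedure computes an integer maximum flow from the start vertices of the main team at time 0 to its targets at time $T$. If the flow has value $m-k$, it applies Property 1 to the resulting paths and returns them.

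**Outsiders($I,Q$)** receives a set $I$ of outsiders and a set $Q\subseteq P$ of $2T|I|$ colors.

If $I$ has one agent, the procedure uses breadth-first search in the time-expanded graph. It looks for a path that ends at a target of the agent's team and uses only cells with colors in $Q$.

Otherwise, it splits $I$ arbitrarily into $I_1$ and $I_2$ of sizes $\lfloor|I|/2\rfloor$ and $\lceil|I|/2\rceil$. For every $Q_1\subseteq Q$ of size $2T|I_1|$, it calls Outsiders($I_1,Q_1$) and Outsiders($I_2,Q\setminus Q_1$). It returns their paths as soon as both calls succeed.

### 3.3 Analysis of Properties

We first describe what the two procedures compute and then show that their results fit together.

**Property 3.** *Mainteam() runs in polynomial time. It returns collision-free paths of the main team to its targets that obey (M1) and (M2) if such paths exist, and fails otherwise.*

*Reason.* Integer flows of value $m-k$ correspond to paths to the targets that obey both rules and have no vertex collisions. Property 1 removes the edge collisions. It preserves the rules because it keeps the vertex cells and only deletes moves.

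**Property 4.** *Call paths for $I$ suitable if each ends at a target of its agent's team, all cells used have colors in $Q$, and no color is used by two agents. Outsiders($I,Q$) returns suitable paths if they exist, and fails otherwise. It needs polynomial space and time $64^{T|I|}n^{O(1)}$.*

*Reason (by induction).* The statement is clear for one agent. For more agents, returned paths are suitable because $Q_1$ and $Q\setminus Q_1$ are disjoint.

Conversely, suppose that suitable paths exist. A path uses at most $2T$ cells. Thus, $I_1$ and $I_2$ use disjoint sets of at most $2T|I_1|$ and $2T|I_2|$ colors. Distributing the unused colors yields a set $Q_1$ for which both calls succeed.

Let $C(j)$ be the largest possible number of breadth-first searches for $j$ agents. Then $C(1)=1$ and

$$C(j)\le4^{Tj}\bigl(C(\lfloor j/2\rfloor)+C(\lceil j/2\rceil)\bigr).$$

Since $\lceil j/2\rceil\le2j/3$ for $j\ge2$, induction gives $C(j)\le4^{Tj}\cdot j\cdot64^{2Tj/3}=j\cdot64^{Tj}$. Each call on the recursion stack needs polynomial space.

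**Property 5.** *The paths returned on Line 5 form a $T$-plan.*

*Reason.* All paths end at targets of the right teams. The main team has no internal collisions by Property 3. Two outsiders share no color by Property 4 and hence share no cell.

Outsiders use only vertex cells of nonzero color, so (M1) excludes vertex collisions between them and the main team. If an outsider makes the move $(u,v,t)$, then $\chi(v,t)\ne0$ and $\psi(\{u,v\},t)\ne0$. Rule (M2) then forbids the reverse move $(v,u,t)$ to the main team.

**Property 6.** *If a $T$-plan exists, where $T\ge1$, then the test on Line 4 succeeds for some pair $(\chi,\psi)$ listed for horizon $T$.*

*Reason.* Fix a $T$-plan. Let $A$ be the set of the $kT$ vertex cells used by outsiders. Let $B$ consist of $A$ and the cells $(l(t),t)$ and $(l(t-1),t)$ for all paths $l$ of the main team and all steps $t$. Since $|B|\le2mT$, some $\chi$ on Line 3 isolates $A$ in $B$.

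Call a move $(v,u,t)$ of the main team *critical* if $(v,t)\in A$. At most one agent is at $v$ at time $t-1$, so there are at most $kT$ critical moves. Let $A'$ be the set of edge cells used by outsiders, and let $B'$ consist of $A'$ and the edge cells of the critical moves. Since $|A'|\le kT$ and $|B'|\le2kT$, some $\psi$ on Line 3 isolates $A'$ in $B'$.

The cells used by outsiders have distinct nonzero colors, and none is used by two agents. The paths of the outsiders are therefore suitable.

The vertex cells used by the main team lie in $B\setminus A$, so (M1) holds. Now consider a move $(v,u,t)$ of the main team. If it is not critical, then $(v,t)\in B\setminus A$ and thus $\chi(v,t)=0$. If it is critical, then its edge cell lies in $B'\setminus A'$ and thus $\psi(\{u,v\},t)=0$. Hence (M2) holds. Both procedures succeed by Properties 3 and 4.

**Theorem 1.** *SBF is correct, complete and optimal for all TAPF instances with $k\ge1$. It is deterministic and uses polynomial space. On a solvable instance with optimal makespan $T^*$, it runs in time*

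$$(cm/k)^{kT^*}\,n^{O(1)},$$

*where $c=2^{28}$. On an unsolvable instance, the same bound holds with $T_{\max}$ in place of $T^*$.*

*Proof.* Line 1 handles makespan 0. By Properties 5 and 6, the iteration for horizon $T$ returns a $T$-plan if one exists and returns nothing otherwise. The horizons increase, and $T^*\le T_{\max}$ for solvable instances. Thus, SBF returns a $T^*$-plan for every solvable instance and reaches Line 6 exactly for the unsolvable ones.

By Property 2, the iteration for horizon $T$ examines at most $(1536\,m/k)^{kT}\cdot1536^{kT}\cdot n^{O(1)}$ pairs of colorings. Each pair costs time $64^{kT}n^{O(1)}$ by Properties 3 and 4. The time bound follows because $1536^2\cdot64<2^{28}$ and there are polynomially many horizons. Only one pair of colorings is stored at a time, so the space is polynomial. ∎

The test for a fixed horizon $T$ uses only that the agents of the main team share one set of permitted final vertices. It therefore also applies when each agent has its own set of eligible targets, as in [15, 21, 22]. The main team is then a largest group of agents with identical sets.

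### 3.4 A Variant for Very Large Teams

If $m/k$ is comparable to $n$, then Theorem 1 does not improve on enumeration. In this case, it suffices to enumerate the positions of the outsiders at every second time step and to let a determinant choose the rest.

**Theorem 2.** *Given a TAPF instance with $k\ge1$ and a horizon $T\ge1$, a randomized algorithm tests for a $T$-plan in time $2^{O(kT)}n^{k\lfloor T/2\rfloor+O(1)}$. It always rejects if there is none, and accepts with probability at least $1/2$ otherwise.*

*Proof.* Here, vertex cells include those at time 0. Enumerate the vertices of the outsiders at all even times between 2 and $T$. They must be distinct at each time and, at time $T$, must be targets of the right teams. There are at most $n^{k\lfloor T/2\rfloor}$ choices. Call the chosen cells and the start cells of the outsiders *reserved*. The main team may not use them.

*Edge collisions.* Call a move $(v,u,t)$ *contested* if $(u,t-1)$ or $(v,t)$ is reserved. Let $U$ be the set of all possible moves, and enumerate $\psi\in\mathcal F(U,kT,3kT)$. There are $2^{O(kT)}n^{O(1)}$ choices. Impose two rules:

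- An outsider may make a move only if it has nonzero color and its reverse has color 0.
- The main team may make a contested move only if its reverse has color 0.

Every step begins or ends at an even time, so the reverse of every move of an outsider is contested. The rules therefore exclude all edge collisions that involve an outsider. Those within the main team can be removed by Property 1.

Conversely, fix a $T$-plan and reserve cells according to it. The main team makes at most $k$ contested moves per step, because they enter one of $k$ given vertices in an odd step and leave one of $k$ given vertices in an even step. Let $A$ be the set of moves of the outsiders. Let $B$ consist of $A$, the reverses of the moves in $A$, and the reverses of the contested moves of the main team. None of these reverses lies in $A$, and $|B|\le3kT$. The plan thus obeys both rules for a coloring $\psi$ that isolates $A$ in $B$.

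*Odd times.* Number the pairs of an outsider and an odd time $t\le T$ as $i=1,\ldots,r$, where $r\le kT$. Let $D_i$ contain the cells $(v,t)$ that the outsider can reach from its reserved cell at time $t-1$ and leave for its reserved cell at time $t+1$, by waits or allowed moves. If $t=T$, we require instead of the second condition that $v$ be a target of its team.

It remains to decide whether there are distinct cells $x_i\in D_i$ together with allowed, vertex-disjoint paths of the main team to its targets that avoid them.

Form a directed graph on the unreserved vertex cells whose arcs are the waits and allowed moves of the main team. Add a *return arc* from the $j$-th target of the main team at time $T$ to its $j$-th start vertex at time 0, for each $j$. Call the ends of the return arcs *terminals*. Let $M$ be the adjacency matrix with a separate variable for each arc. Set its diagonal entries to 0 at the terminals and to

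$$M_{xx}=1+\sum_{i:\,x\in D_i}z_i\,y_{i,x}$$

at every other cell $x$, where the $z_i$ and $y_{i,x}$ are further variables.

A term in the full expansion of $\det M$ is a cycle cover in which each loop selects either 1 or an index $i$. Different terms have different monomials, so nothing cancels. Terminals have no loops, and all arcs other than return arcs advance time. The cycles that are not loops therefore consist of all return arcs and vertex-disjoint paths from all start cells to all target cells of the main team. Every such system of paths arises in this way, with loops on exactly the unused cells. Hence the coefficient $\Phi$ of $z_1\cdots z_r$ is a nonzero polynomial if and only if the required cells and paths exist.

The degree of $\Phi$ is at most $n(T+1)$. Substitute independent random integers from $\{1,\ldots,2n(T+1)\}$ for all variables other than the $z_i$. By the Schwartz–Zippel lemma [20], a nonzero $\Phi$ takes a nonzero value with probability at least $1/2$.

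For $S\subseteq\{1,\ldots,r\}$, let $M_S$ be the matrix with $z_i=\zeta$ for $i\in S$ and $z_i=0$ otherwise. By inclusion–exclusion, the value of $\Phi$ is

$$\sum_S(-1)^{r-|S|}\,[\zeta^r]\det M_S,$$

where $[\zeta^r]$ denotes the coefficient of $\zeta^r$. Each of the $2^r$ summands can be computed in polynomial time by interpolation. The algorithm accepts if the value is nonzero for some choice of reserved cells and $\psi$. ∎

## 4. Lower Bounds

We first show that CBM itself does not have the guarantee of Theorem 1. We then show limits on improving this guarantee.

Both constructions use *leveled* instances. Each vertex has a level in $\{0,\ldots,T\}$, the levels of adjacent vertices differ by at most one, start vertices have level 0 and targets have level $T$. In a $T$-plan, every agent must then be on level $t$ at time $t$.

### 4.1 Lower Bound 1: CBM

We recall how CBM works [18]. Each node of its search tree holds constraints, paths that obey them, and a key. The root holds a makespan-optimal plan for each team on its own, and its key is the makespan of these paths.

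CBM repeatedly chooses an unexpanded node with smallest key and stops if its paths are collision-free. Otherwise, it picks a collision between two teams and creates one child per team. The child forbids that team the colliding vertex or move at that time. The team is then replanned with the smallest feasible horizon that is at least the key of the parent. The key of the child is the maximum of that key and the makespan of its paths.

**Theorem 3.** *For every $r\ge1$, there is a two-team instance with $6r+2$ vertices, $k=1$ and optimal makespan 4 on which CBM expands at least $2^{r-1}$ nodes. This holds for all low-level edge weights and all rules for breaking ties and choosing collisions.*

*Proof.* The outsider has start vertex $s$ and target $g$. The main team has start vertices $s_1,\ldots,s_r$ and targets $g_1,\ldots,g_r$. The graph is the union, over $i=1,\ldots,r$, of the paths

$$\langle s,x_i,y_i,g\rangle,\qquad\langle s_i,x_i,y_i',g_i\rangle,\qquad\langle s_i,x_i',y_i,g_i\rangle .$$

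The instance is leveled with $T=3$. With this horizon, the outsider must use both $(x_i,1)$ and $(y_i,2)$ for some $i$. The agent from $s_i$ can avoid either of these cells but not both. Thus, no 3-plan exists. A 4-plan results if the main team leaves at once and the outsider first waits for one step.

The root has key 3, and CBM expands all nodes with key 3 before it stops. In such a node, every collision occurs at $(x_i,1)$ or $(y_i,2)$ for some $i$. Call $i$ *fresh* in a node if no constraint mentions $x_i$ or $y_i$.

We claim that a node with key 3 and $f\ge1$ fresh indices has at least $2^{f-1}$ nodes with key 3 in its subtree. We use induction on the height of this finite subtree. The case $f=1$ is trivial. Let $f\ge2$, and let $i$ be the index of the chosen collision. The child that constrains the outsider has key 3, since the outsider can use a fresh index other than $i$.

- If $i$ is not fresh, then this child still has $f$ fresh indices, and the claim follows.
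- If $i$ is fresh, then the other child also has key 3, since the agent from $s_i$ can avoid the one forbidden cell. Both children have $f-1$ fresh indices, and the claim follows again.

The root has $r$ fresh indices. ∎

SBF solves these instances in polynomial time by Theorem 1.

### 4.2 Lower Bound 2: Base and Exponent

An instance of the *binary CSP* (constraint satisfaction problem) has variables with values in $\{1,\ldots,d\}$, where $d\ge2$. Each constraint $e$ names two distinct variables and a set $R_e$ of allowed pairs of values.

We assume that every variable occurs in one, two or three constraints. This can be ensured by replacing a variable with one copy per occurrence and chaining the copies by equality constraints, which at most triples the number of constraints.

In the following reduction, the outsiders choose values and the main team checks them. This division of labor goes back to the two-commodity reduction of Even, Itai and Shamir [8]. Here, an outsider chooses a value in four steps regardless of $d$.

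**Theorem 4.** *Given such a CSP with $p$ variables and $q$ constraints, and an integer $1\le k\le p$, one can construct in polynomial time a two-team instance with $k$ outsiders, a main team of $2dq$ agents and maximum degree $O(d)$ that has a $T$-plan for $T=4\lceil p/k\rceil$ if and only if the CSP is satisfiable.*

*Proof.* Number the constraints $1,\ldots,q$. We build a leveled instance. Every path added below rises by one level per edge and has new internal vertices.

*Outsiders.* The outsiders form one team. Each has its own *hubs* on levels $0,4,\ldots,T$. The first hub is its start vertex, and the last is a target of the team. Assign each variable $x$ to its own pair of consecutive hubs. Join this pair by $d$ *value paths* of length four, one for each value $\alpha$. On the path for $\alpha$, name one internal vertex $v(e,x,\alpha)$ for each constraint $e$ that contains $x$, so that $e$ increases with the level. Join every unassigned pair of consecutive hubs by a single path.

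*Main team.* For each constraint $e$ on variables $(x,y)$, add the following gadget:

- For $z\in\{x,y\}$ and each value $\alpha$, add a start vertex $s(e,z,\alpha)$ and a target $g(e,z,\alpha)$. Join both to $v(e,z,\alpha)$ by paths, which together form a *home path*. We say that this start vertex and target lie on *side* $z$.
- For each $(\alpha,\beta)\in R_e$, add a *relation path* from $s(e,x,\alpha)$ to $g(e,y,\beta)$.
- Add a vertex $w_e$ on level 1 that is adjacent to every $s(e,y,\beta)$, and add a path from $w_e$ to every $g(e,x,\alpha)$.

Finally, link the vertices of level 0 in a chain to make the graph connected. No $T$-plan uses these edges. The main team is the larger team because $k\le p\le2q$.

*Assignment to plan.* Let $(\alpha_x)$ be a satisfying assignment. The outsiders follow the corresponding value paths. In gadget $e$, the agent from $s(e,x,\alpha_x)$ takes the relation path to $g(e,y,\alpha_y)$. The agent from $s(e,y,\alpha_y)$ goes through $w_e$ to $g(e,x,\alpha_x)$. All other agents take their home paths. These paths are vertex-disjoint and form a $T$-plan.

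*Plan to assignment.* Consider a $T$-plan. An outsider that turns onto a home path can reach only a target of the main team. Each outsider therefore visits all of its hubs, and the outsiders select one value path $\alpha_x$ for every variable $x$. Consequently, no agent of the main team visits a hub.

An agent of the main team that starts in gadget $e$ thus ends in a gadget $e'\ge e$, and $e'>e$ if it uses an edge of a value path. Each gadget has equally many start vertices and targets, so the differences $e'-e$ sum to zero over all agents. Hence no agent of the main team uses an edge of a value path.

Now consider gadget $e$. Every agent that goes from side $y$ to side $x$ is at $w_e$ at time 1, so there is at most one. Each side has $d$ start vertices and $d$ targets, so at most one agent goes from side $x$ to side $y$.

The outsiders block the home paths through $v(e,x,\alpha_x)$ and $v(e,y,\alpha_y)$. Therefore, the agent from $s(e,x,\alpha_x)$ takes a relation path, and so does the agent that ends at $g(e,y,\alpha_y)$. They must be the same agent, which gives $(\alpha_x,\alpha_y)\in R_e$. ∎

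**Corollary 5.** *Consider the problem of deciding whether a two-team instance has a $T$-plan.*

*(a) It is W[1]-hard with parameter $T$ for $k=1$, and with parameter $k$ for $T=4$. Unless FPT = W[1], it has no algorithm with running time $f(k,T)\,n^{O(1)}$ for a computable $f$.*

*(b) Let $0<\varepsilon<1$. An algorithm with running time $2^{O((kT)^{1-\varepsilon})}n^{O(1)}$ would solve 3-SAT with $N$ clauses in time $2^{O(N^{1-\varepsilon})}$. This holds even for graphs of bounded degree and either $k=1$ or $T=4$.*

*Proof.* Apply Theorem 4 with $k=1$ or $k=p$. In both cases, $kT=4p$.

For (a), finding a clique of size $\kappa$ is W[1]-hard [7]. It is a binary CSP with $\binom\kappa2$ constraints, so $p=O(\kappa^2)$ after the variables are copied.

For (b), a formula with $N$ clauses is a binary CSP with $d=3$ and $p=O(N)$. Each clause gets a variable that selects one of its literals, and one constraint per literal requires that literal to be true if it is selected. ∎

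The corollary also applies to optimal solvers whose running time is stated in terms of the optimal makespan. Such a solver decides whether a $T$-plan exists if it is stopped once its time bound for makespans up to $T$ has passed.

## 5. Conclusions

SBF adds a worst-case guarantee to the correctness, completeness and optimality that Ma and Koenig established for CBM. It solves every solvable TAPF instance with $k\ge1$ outsiders and optimal makespan $T$ in polynomial space and time $(cm/k)^{kT}n^{O(1)}$. The largest team thus enters only through the base, where it must remain unless FPT = W[1]. It is open whether our two algorithms can be combined into one with running time $2^{O(kT)}(m/k)^{kT/2}n^{O(1)}$.
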